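# Almost everywhere divergence of viscosity approximations and convergence of nested sunny nonexpansive retractions in $L^p$, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study viscosity approximations pointwise in real $L^p$ spaces with $2<p<\infty$. We construct a nonexpansive mapping on $L^p(0,1)$ with a fixed point whose viscosity iterates, for a suitable constant contraction, converge in norm but are unbounded almost everywhere. This happens for every starting point and every nonincreasing null sequence of steps with $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$, including $\alpha_n=1/(n+1)$. In contrast, the sunny nonexpansive retractions of a function onto a monotone sequence of sets with a common point always converge almost everywhere. They satisfy a pointwise $p$-variation inequality, in which the variation exponent $p$ cannot be lowered.

**Keywords:** viscosity approximation; sunny nonexpansive retraction; accretive operator; variational inequality; almost everywhere convergence

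## 1 Introduction

Let $E$ be a real uniformly smooth Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Recall that $A:C\to E$ is accretive if
$$\langle Ax-Ay,J(x-y)\rangle\ge0\quad\forall x,y\in C.$$
The generalized variational inequality of Aoyama, Iiduka and Takahashi [1] asks for $x\in C$ with
$$\langle Ax,J(y-x)\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $\mathrm{BVI}(C,A)$. The fixed point set of a mapping $T$ is denoted by $F(T)$.

For a nonexpansive mapping $T$ and a contraction $f$, the viscosity method is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.\tag{1.2}$$
Under standard conditions it converges in norm to the point $x=Q_Ff(x)$, where $Q_F$ is the sunny nonexpansive retraction onto $F=F(T)$; see [2–4]. Yu and Song [5] used a version of (1.2) to solve (1.1) together with a fixed point problem for a strict pseudocontraction. The concrete setting they point to is $L^p$, $p\ge2$. There the iterates are functions, so one can ask whether their values converge. One can ask the same about the limits $Q_Ff(x)$ as constraints are added to $F$.

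Both questions have classical linear cases. If $T$ is linear, $f\equiv x_1$ and $\alpha_n=1/(n+1)$, then (1.2) gives the ergodic averages of $T$. These converge almost everywhere for positive contractions of $L^p$ by Akcoglu's theorem [6], and they can diverge for contractions of $L^2$ [7]. Their $p$-variation in norm is finite for linear contractions when $p=2$ [8], and for linear operators that are power bounded from above and below when $p>2$ [9].

For order preserving nonlinear mappings that are nonexpansive in both $L^1$ and $L^\infty$, Wittmann [10] proved a version of Hopf's ergodic theorem. Krengel [11] showed that the Cesàro means of the powers of such a mapping can diverge. For nonlinear $T$, these means differ from the iterates (1.2).

As to the second question, linear contractive projections of $L^p$, $p\ne2$, are weighted conditional expectations [12, 13]. For conditional expectations one has Doob's convergence theorem and Lépingle's variational inequality [14]. Andô and Amemiya [15] proved almost everywhere convergence of the corresponding metric projections.

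In this paper, we answer both questions for general nonlinear data and every $2<p<\infty$. Theorem 3.1 gives a nonexpansive mapping for which (1.2), with a constant $f$ and a class of steps containing $(n+1)^{-\theta}$, $0<\theta\le1$, is unbounded almost everywhere and has infinite $p$-variation in norm. Theorem 3.2 extends the martingale convergence theorem to monotone sequences of sunny nonexpansive retracts with a common point, without assuming linearity or order preservation. Section 4 applies both results to (1.1).

## 2 Preliminaries

From now on, $2<p<\infty$ and $E=L^p(\Omega)$ is real. Put $j(t)=|t|^{p-2}t$, applied coordinatewise to vectors, and $Jx=j\circ x$. This is a positive multiple of the normalized duality mapping at $x$. We write $t^\pm=\max\{\pm t,0\}$, and $\operatorname{med}$ denotes the median of three numbers. We use the elementary inequality
$$(a+b)\bigl(j(a)+j(b)\bigr)\ge2^{2-p}|a+b|^p.\tag{2.1}$$
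The $r$-variation of a real sequence is
$$V_r(t_n)=\sup_{n_1<n_2<\cdots}\Bigl(\sum_l|t_{n_{l+1}}-t_{n_l}|^r\Bigr)^{1/r}.$$
For a sequence of functions it is computed pointwise.

A retraction $Q:E\to F$ is sunny if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$.

**Proposition 2.1** [16] *A retraction $Q:E\to F$ is sunny and nonexpansive if and only if $\langle x-Qx,J(y-Qx)\rangle\le0$ for all $x\in E$ and $y\in F$.*

**Proposition 2.2** [3, 17] *If finitely many nonexpansive self-mappings of $E$ have a common fixed point, then their common fixed point set is a sunny nonexpansive retract of $E$.*

**Lemma 2.3** [3, 4] *Let $T:E\to E$ be nonexpansive with $F(T)\neq\emptyset$, and let $u\in E$. The solutions of $x_t=tu+(1-t)Tx_t$ converge in norm to $Q_{F(T)}u$ as $t\to0$. So does (1.2) with $f\equiv u$, provided that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

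The next lemma is standard.

**Lemma 2.4** *Let $C$ be a sunny nonexpansive retract of $E$, and let $A:C\to E$ be Lipschitz and accretive. For each $x\in E$ there is a unique $y=Tx\in C$ such that*
$$\langle y+Ay-x,J(z-y)\rangle\ge0\quad\forall z\in C.\tag{2.2}$$
*The resolvent $T$ is nonexpansive, and $F(T)=\mathrm{BVI}(C,A)$.*

*Proof* Put $By=y+Ay-x$, and let $L$ be its Lipschitz constant. By the 2-uniform smoothness inequality in $L^p$ [18], the square of the Lipschitz constant of $I-\gamma B$ is at most $1-2\gamma+(p-1)L^2\gamma^2$. Hence $Q_C(I-\gamma B)$ is a contraction for small $\gamma>0$. Its fixed point solves (2.2) by Proposition 2.1.

Adding two inequalities of the form (2.2) gives $\|y-y'\|^p\le\langle x-x',J(y-y')\rangle$. This proves uniqueness and nonexpansiveness. The last assertion is immediate. □

The following two lemmas are needed for the convergence theorem. The first rests on known ideas: the minimal points of Beauzamy and Maurey [19], the differentiation argument of Bernau and Lacey [13], and the description of contractive sets in $\ell_p$ by half-spaces due to Davis and Enflo [20].

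**Lemma 2.5** *A nonexpansive retract $F$ of $E$ is closed and convex, and it contains the pointwise median of any three of its elements.*

*Proof* For positive weights $w_i$, let $c_w(t_1,\dots,t_m)$ be the minimizer of $\sum w_i|t_i-c|^p$. It is the root of $\sum w_ij(t_i-c)=0$. The function $c_w$ is nondecreasing in each variable and commutes with affine maps of $\mathbb R$. Hence it is 1-Lipschitz for the maximum norm.

Call a set of functions *stable* if it is closed under all the operations $c_w$. Taking $m=2$ shows that stable sets are convex. If $y_i\in F$, then $c_w(y_1,\dots,y_m)$ is the unique minimizer of $\sum w_i\|y_i-\cdot\|^p$ on $E$. Its image under the retraction is also a minimizer. Thus the closed set $F$ is stable.

Let $Y\subset\mathbb R^d$ be a stable subspace. For $x,y\in Y$,
$$t^{-1}c_{(1,t^{p-1},t^{p-1})}(0,x,y)\to j^{-1}(jx+jy)\quad\text{as }t\downarrow0.$$
Hence $j(Y)$ is a subspace. Take a nonzero $e\in Y$ of minimal support. Differentiating $j(e+ty)$ at $t=0$ gives $|e|^{p-2}y\in j(Y)$. By minimality, this vector is a multiple of $je$, so $y$ is a multiple of $e$ on the support of $e$. By induction, $Y$ has a basis of disjointly supported vectors.

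Now let $G\subset\mathbb R^d$ be nonempty, closed and stable. We show that $G$ is closed under medians. Its tangent cones are stable, and in particular so is the direction space of its affine hull. After a translation, we pass to coordinates in a disjointly supported basis of that space. We may therefore assume that $G$ has interior points.

Then $G$ is the intersection of its tangent half-spaces [21, Theorem 18.8]. Each tangent hyperplane is stable, so it has a disjointly supported basis and its equation involves at most two coordinates. A half-space $\{at_k+bt_l\ge c\}$ is closed under medians. Indeed, among three points, two have $at_k$ at most its median and two have $bt_l$ at most its median, so one point has both properties.

Finally, let $\mathcal H$ be the smallest stable class of functions on $\mathbb R^3$ that contains the coordinates. By the preceding step, $\operatorname{med}$ can be approximated by members of $\mathcal H$ on every finite set. These members are 1-Lipschitz and vanish at $0$. Hence some sequence $h_n\in\mathcal H$ tends to $\operatorname{med}$ everywhere. For $x,y,z\in F$ we have $h_n(x,y,z)\in F$, and dominated convergence completes the proof. □

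The next lemma integrates Doob's crossing argument over all pairs of levels, as in the Preisach model of hysteresis [22]. Its point is that the resulting test functions are built from medians.

**Lemma 2.6** *Let $t_1,\dots,t_N\in\mathbb R$ have $p$-variation $V$. For $0<\theta<1$ and $i<l<N$, put*
$$h_{i,N}^\theta=t_N-t_i,\qquad h_{i,l}^\theta=\operatorname{med}\bigl(t_l-t_i,\ (t_l-t_i)/\theta,\ h_{i,l+1}^\theta\bigr).$$
*For $i<N$, put*
$$\Psi_i=\frac1{p-1}\int_0^1j(h_{i,i+1}^\theta)(1-\theta)^{p-3}\,d\theta.$$
*Suppose that $c>0$ and $g(b)-g(a)\ge c(b-a)$ whenever $a<b$. Then*
$$\sum_{i<N}g(t_i)\Psi_i\le\frac{|g(t_N)|V^{p-1}}{(p-1)(p-2)}-\frac{cV^p}{2^pp(p-1)}.\tag{2.3}$$

*Proof* Take levels $a<b$ different from all the $t_i$. Mark an index $i$ as low if $t_i<a$, and as high if $t_i>b$. Put $\chi_i=1$ if $i$ is low and the next marked index is high. Put $\chi_i=-1$ in the reverse situation, and $\chi_i=0$ otherwise.

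Let $r>0$. Backward induction shows that $h_{i,i+1}^\theta>r$ if and only if some $k>i$ satisfies $t_k-t_i>r$ and $t_l-t_i>\theta r$ for all $i<l<k$. This says that $\chi_i=1$ for $a=t_i+\theta r$ and $b=t_i+r$. The substitution $(\theta,r)\mapsto(a,b)$ has Jacobian $r$. Treating negative values in the same way, we obtain
$$\Psi_i=\iint_{a<b}\chi_i(a,b)(b-a)^{p-3}\,da\,db.\tag{2.4}$$

The nonzero $\chi_i$ alternate in sign. Let $n=n(a,b)$ be their number. Put $n'=\lfloor n/2\rfloor$ if $a<t_N<b$, and $n'=\lceil n/2\rceil$ otherwise. We claim that
$$\sum_ig(t_i)\chi_i\le|g(t_N)|\mathbf 1_{\{n\ge1\}}-c(b-a)n'.\tag{2.5}$$
Two consecutive nonzero terms contribute at most $g(a)-g(b)\le-c(b-a)$. Suppose that $n$ is odd and the last nonzero $\chi_i$ is $1$. Then $t_N>a$, and the last term is at most $g(a)\le g(t_N)$. If $t_N>b$, it is even at most $g(t_N)-c(b-a)$. The other sign is symmetric, so (2.5) holds.

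Let $m=\min t_i$, $M=\max t_i$ and
$$G=p(p-1)\iint_{a<b}n'(b-a)^{p-2}\,da\,db.$$
Since $n\ge1$ exactly when $m<a<b<M$, we have
$$G\ge(M-t_N)^p+(t_N-m)^p\ge2^{1-p}(M-m)^p.$$
In a variation sum, each increment that passes over $[a,b]$ accounts for a different crossing. Therefore
$$V^p\le p(p-1)\iint_{a<b} n\,(b-a)^{p-2}\,da\,db\le2G+(M-m)^p\le2^pG.$$
Integrating (2.5) against $(b-a)^{p-3}\,da\,db$, and using (2.4) and $M-m\le V$, gives (2.3). □

The remaining two lemmas are needed for the divergence theorem. On $\mathbb R^d$, accretivity means $\langle G(x)-G(y),j(x-y)\rangle\ge0$, with the standard pairing.

**Lemma 2.7** *Let $q_1>0$ and $q_2\ge0$. Put $\ell(v)=q_1v_1+q_2v_2$ and $\nu=(q_1^{p-1},q_2^{p-1})$.*

(1) *For every $c\in\mathbb R$, the map $v\mapsto-(\ell(v)-c)^-\nu$ is accretive.*

(2) *If $v_1,v_2\ge-Z$ with $Z>0$, and if $0\le\gamma\le\gamma_0$ and $L>0$, then*
$$\bigl(\gamma-L\,\ell(v)^-\bigr)\langle\nu,jv\rangle\ge-K/L,$$
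*where $K$ depends only on $p,q_1,q_2,Z,\gamma_0$.*

*Proof* The number $\langle\nu,jv\rangle=j(q_1v_1)+j(q_2v_2)$ has the sign of $\ell(v)$. This gives (1).

The product in (2) can be negative only when $-\gamma/L<\ell(v)<0$. In that case $|q_lv_l|\le(q_1+q_2)Z$ for $l=1,2$. Hence $|\langle\nu,jv\rangle|\le(p-1)((q_1+q_2)Z)^{p-2}\gamma_0/L$, while the first factor is at most $\gamma_0$. □

We now construct an accretive map that is switched off when an extra coordinate $x_0$ is large.

**Lemma 2.8** *Let $w_1,w_2,w_3,q_2,q_3>0$ and $0<s<w_1$. Put*
$$z=(z_0,z_1,z_2,z_3)=(0,\ w_1-s,\ w_2+q_2s,\ w_3+q_3s).$$
*Let $\beta_1,\beta_2,\beta_3>0$ satisfy*
$$\beta_*:=\beta_1-q_2^{p-1}\beta_2-q_3^{p-1}\beta_3>0,$$
*and put $\Gamma=\sum_{l=1}^3\beta_lz_l^{p-1}$. For all $R\ge1$ and $\eta>0$, there are $\beta_0>0$ and a bounded Lipschitz accretive map $G:\mathbb R_+^4\to\mathbb R^4$ with the following properties.*

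(1) *$G(x)=0$ whenever $w_l-x_l\le x_0$ for $l=1,2,3$.*

(2) *With $\beta=(\beta_0,\dots,\beta_3)$, every $x\in\mathbb R^4_+$ satisfies*
$$\langle\rho G(x)+\beta,j(x-z)\rangle\ge\begin{cases}-\Gamma,&0\le\rho\le R,\\-\eta,&1\le\rho\le R.\end{cases}$$

*Proof* We choose constants in the order $\sigma,L,\Lambda,\tau_0,\beta_0$. Fix $\sigma>0$ with $R\sigma(1+s)\le\beta_*$. The large constant $L$ is specified at the end of the proof and does not depend on $\Lambda$.

Write $\xi_l=w_l-x_l$ for $l=1,2,3$, and $\nu_l=q_l^{p-1}e_1+e_l$ for $l=2,3$. Define
$$P(x)=-\sigma\sum_{l=1}^3\xi_l^+e_l-L(\xi_1-s)^+e_1-L\sum_{l=2}^3(q_l\xi_1+\xi_l)^+\nu_l.$$
For $\Lambda>0$, put $\tau_0=se^{-\Lambda}/4$ and
$$r_l=\operatorname{med}\Bigl(1,\frac{\xi_l}{x_0+\tau_0},e^\Lambda\Bigr),\qquad\theta_l=\frac{\log r_l}\Lambda,\qquad\theta=\max_l\theta_l.$$
Set
$$N_l(x)=-\frac1\Lambda\int_1^{r_l}(e_l+r^{p-1}e_0)\frac{dr}r,\qquad G=\theta^pP+\sigma\sum_{l=1}^3N_l.$$
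Then $G$ is bounded and Lipschitz on $\mathbb R_+^4$, and (1) holds.

To prove accretivity, it suffices to show that $\langle G',jv\rangle\ge0$ at almost every $x$, where a prime denotes the derivative in the direction $v$. One then integrates along almost every segment and uses continuity.

Where $1<r_l<e^\Lambda$, we have
$$\theta_l'=-\frac{v_l+r_lv_0}{\Lambda\xi_l},\qquad N_l'=-\theta_l'\,(e_l+r_l^{p-1}e_0).$$
At almost every other point both derivatives vanish. By (2.1), each $N_l$ is accretive. With $\xi=\max_l\xi_l^+$, we also get
$$\sum_l\langle N_l',jv\rangle\ge2^{2-p}(\Lambda\xi)^{p-1}|\theta'|^p.\tag{2.6}$$
Again by (2.1),
$$\langle P',jv\rangle\ge\sigma\sum_{\xi_l>0}|v_l|^p+2^{2-p}L\sum_{q_l\xi_1+\xi_l>0}|q_lv_1+v_l|^p,$$
where the second sum is over $l=2,3$.

Let $|v|_*$ be the largest $|v_l|$ with $P_l(x)\ne0$, and let it be $0$ if $P(x)=0$. If $q_l\xi_1+\xi_l>0$, then $\xi_1>0$ or $\xi_l>0$, so the last display controls both $v_1$ and $v_l$. Hence there are $c,K>0$, independent of $\Lambda$, such that
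$$\langle P',jv\rangle\ge c|v|_*^p,\qquad|\langle P,jv\rangle|\le K\xi|v|_*^{p-1}.$$
Young's inequality gives
$$\langle(\theta^pP)',jv\rangle\ge c(\theta|v|_*)^p-pK\xi|\theta'|(\theta|v|_*)^{p-1}\ge-K_1\xi^p|\theta'|^p,$$
with $K_1$ independent of $\Lambda$. Since $\xi\le\max_lw_l$, inequality (2.6) shows that $G$ is accretive once $\Lambda$ is large.

We turn to (2). We have $G(z)=-\sigma Me_0-\sigma(1+s)e_1$, where $M=\Lambda^{-1}\int_1^{e^\Lambda}r^{p-2}dr$. Choose $\beta_0$ with $(\beta_0-R\sigma M)\tau_0^{p-1}\ge\Gamma$. Put $v=x-z$, so that $v_l\ge-z_l$. For $0\le\rho\le R$, accretivity yields
$$\langle\rho G(x)+\beta,jv\rangle\ge\langle\rho G(z)+\beta,jv\rangle\ge(\beta_0-R\sigma M)x_0^{p-1}-\Gamma.\tag{2.7}$$
This proves the first bound, and also the second when $x_0\ge\tau_0$.

Put $\gamma=\beta_*-\rho\sigma(1+s)\in[0,\beta_*]$ and $U=\max\{z_2/q_2,z_3/q_3\}$. The middle term of (2.7) is at least
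$$\gamma j(v_1)+\sum_{l=2}^3\beta_l\langle\nu_l,jv\rangle.$$
This is nonnegative if $v_1\ge U$.

It remains to consider $x_0<\tau_0$ and $v_1<U$. Put $t=\min\{1,s/(2U)\}$ and $\bar x=z+tv$. At $\bar x$ we have $\xi_1\ge s/2$, so $\theta(\bar x)=1$. Accretivity gives $\langle G(x),jv\rangle\ge\langle G(\bar x),jv\rangle$. The terms of $P+\sigma\sum N_l$ that carry the factor $\sigma$ are accretive, so for a lower bound we may evaluate them at $z$. Thus
$$\langle\rho G(x)+\beta,jv\rangle\ge(\gamma-\rho Lt\,v_1^-)j(v_1)+\sum_{l=2}^3\bigl(\beta_l-\rho Lt(q_lv_1+v_l)^-\bigr)\langle\nu_l,jv\rangle.$$
For $\rho\ge1$, Lemma 2.7(2) bounds this below by $-K_2/L$, with $K_2$ independent of $L$ and $\Lambda$. Take $L\ge K_2/\eta$. □

## 3 Main results

**Theorem 3.1** *Let $2<p<\infty$ and $E=L^p(0,1)$. Let $C$ be the cone of nonnegative functions, and let $u\equiv-1$. There is a bounded Lipschitz accretive mapping $A:C\to E$ with a zero whose resolvent $T:E\to C$, defined by (2.2), has the following property. Let $x_1\in E$, and let $\{\alpha_n\}\subset(0,1)$ satisfy:*

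(a) *$\{\alpha_n\}$ is nonincreasing and $\alpha_n\to0$;*

(b) *$D:=\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$.*

*Then the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$
*converges in norm to a fixed point of $T$, but*
$$\limsup_{n\to\infty}x_n(\omega)=+\infty\quad\text{for almost every }\omega\in(0,1).$$
*Moreover, $\sum_i\|x_{m_{i+1}}-x_{m_i}\|^p=\infty$ for some increasing sequence $\{m_i\}$. The same conclusions hold for the curve $x_t=tu+(1-t)Tx_t$ along some sequence $t_i\downarrow0$.*

*Proof* We prescribe functions $z_i$, each with a tall narrow spike, and force the iterates to pass close to all of them. Each spike is supported by a motion of size $s$ on two auxiliary intervals. Per unit length of those intervals, this supports a spike of width of order $s^p$. It also uses up other intervals, of length of order $s^{2p-2}$. Since $p>2$, the second quantity is negligible compared with the first.

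For an interval $I\subset(0,1)$, let $x[I]$ be the restriction of $x$ to $I$, transported to $(0,1)$ by the increasing affine map. Let $I_1,\dots,I_r$ be disjoint intervals, and let $H:\mathbb R_+^r\to\mathbb R^r$ be Lipschitz. Define the *lift* $\hat H:C\to E$ by
$$(\hat Hx)[I_l]=|I_l|^{-1}H_l\bigl(x[I_1],\dots,x[I_r]\bigr),$$
with $\hat Hx=0$ off these intervals. Then
$$\langle\hat Hx,Jy\rangle=\int_0^1\bigl\langle H(x[I_1],\dots,x[I_r]),\,j(y[I_1],\dots,y[I_r])\bigr\rangle.$$
Thus $\hat H$ is Lipschitz, and it is bounded or accretive whenever $H$ is. The lift of a constant vector is a step function.

*Step 1: the parameters of stage $k$.* Fix $k\ge1$. For $0<s<1/2$ put
$$\delta=\frac{s^p}{k^{p-1}(k+3)}.$$
Since $p>2$, we can choose first $s$ and then an integer $N$ so that
$$6\delta^{-1}(s^{2p-2}+N^{-1})<2^{-k-1}.\tag{3.1}$$
Define $m$ by $N^2m\delta=1-2^{-k}$. Apply Lemma 2.8 with
$$w=(1,\,1+2s^2,\,2),\quad q_2=1-2s,\quad q_3=k/s,\quad(\beta_1,\beta_2,\beta_3)=(2-s,\,2+s,\,(k+3)\delta).$$
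Here $z=(0,1-s,1+s,2+k)$ and
$$\beta_*\ge2-s-(1-2s)(2+s)-s>0.$$
Take $\eta=2^{-k}\delta$ and $R=(\Gamma/\eta)^k$, noting that $\eta<1<\Gamma$. The lemma provides $G$ and $\beta_0$. Only now do we choose an integer $d\ge\beta_0/(3s^{2p-2})$. Put $\mu=m/d$ and $\varepsilon=\mu\eta$.

By (3.1), we can place the following disjoint intervals in $(2^{-k-1},2^{-k})$, where $1\le a,b\le N$ and $1\le c\le d$:

- $W_{bc}$ and $V_{bc}$, each of length $\mu$;
- $Y_{ab}$, of length $6ms^{2p-2}$;
- $Z_a$, of length $4ms^{p-1}$.

Divide $(2^{-k},1)$ into $N^2d$ intervals $S_{abc}$, each of length $\delta\mu$.

*Step 2: the functions $z_i$.* Enumerate all quadruples $i=(k,a,b,c)$ lexicographically, and identify them with $1,2,\dots$. Write $S_i=S_{abc}$. Parameters always refer to the stage of the index under discussion, so $\varepsilon_i=2^{-k}|S_i|$. Define $z_i$ as follows.

- On $S_i$ it equals $2+k$, and on the rest of $(2^{-k},1)$ it equals $2$.
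- On the pair $(W_{bc},V_{bc})$ it takes the values $(1-s,1+s)$.
- On the pairs $(W_{bc'},V_{bc'})$ with $c'<c$, it takes the values $(1,1+2s^2)$.
- On all other pairs of stage $k$, it takes the values $(1,1)$.
- It equals $2$ on $Y_{a'b'}$ for $(a',b')<(a,b)$, and on $Z_{a'}$ for $a'<a$.
- It vanishes elsewhere.

Since $k^p|S_i|\le1$, we have $\|z_i\|\le3$.

*Step 3: the operators attached to $z_i$.* Consider the following constraints on $x$, each with a weight $\gamma$.

| Constraint | Imposed for | Weight $\gamma$ |
|---|---|---|
| $x[W]+x[V]\ge2$ | each pair $(W,V)$ where $z_i=(1,1)$ | $2\mu$ |
| $x[V_{bc'}]+s^2x[Y_{ab}]\ge1+2s^2$ | $c'<c$ | $(2+2s^2)\mu$ |
| $x[W_{bc'}]+s\,x[Z_a]\ge1$ | $c'<c$ | $2\mu$ |
| $x[I]\ge2$ | each of the finitely many intervals $I$ forming $\{z_i=2\}$ | $3\lvert I\rvert$ |

Each has the form $\ell(x)\ge\ell(z_i)$, with $\ell$ and $\nu$ as in Lemma 2.7. Let $B_i$ be the sum of the lifts of the maps $-L(\ell(\cdot)-\ell(z_i))^-\nu$. It is bounded, Lipschitz and accretive on $C$. By Lemma 2.7(2), we can take $L$ so large that
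$$\Bigl\langle\rho B_ix+\sum\gamma\hat\nu,\,J(x-z_i)\Bigr\rangle\ge-\varepsilon_i\quad\forall x\in C,\ \rho\ge1.\tag{3.2}$$
Let $G_i=\mu\hat G$, lifted to the intervals $(Y_{ab},W_{bc},V_{bc},S_i)$ in this order.

We claim that
$$z_i-u=\sum\gamma\hat\nu+\mu\hat\beta+r_i,\qquad r_i\ge0,\qquad r_i=0\text{ on }\{z_i>0\}.\tag{3.3}$$
On $\{z_i>0\}$ this follows directly from the weights and from $\beta$. On $\{z_i=0\}$ the left side equals $1$, and the first two terms on the right vanish outside $Y_{ab}\cup Z_a$. On $Y_{ab}$ their sum is at most
$$\frac{3ms^{2p-2}+\mu\beta_0}{6ms^{2p-2}}\le1,$$
and on $Z_a$ it is at most $1/2$. This proves (3.3). In particular, $\langle r_i,J(x-z_i)\rangle\ge0$ for all $x\in C$.

Next we show that
$$B_iz_l=G_iz_l=0\quad\text{for }l>i.\tag{3.4}$$
Every function in $C$ that is at least $2$ on $(2^{-k-1},1)$ satisfies all the constraints and the condition in Lemma 2.8(1). This covers the later stages, and also the constant function $2$.

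Suppose that $l$ belongs to stage $k$. The first and fourth constraints hold by the definition of $z_l$. As long as $(a,b)$ is unchanged, the pairs $(W_{bc'},V_{bc'})$ with $c'\le c$ carry the values $(1,1+2s^2)$. Afterwards $z_l=2$ on $Y_{ab}$. Since always $z_l\ge1$ on $V_{bc'}$ and $z_l\ge2$ on $S_i$, this gives the second constraint and $G_iz_l=0$. Finally, $z_l=1$ on $W_{bc'}$ as long as $a$ is unchanged. Afterwards $z_l=2$ on $Z_a$ and $z_l\ge1-s$ on $W_{bc'}$. This gives the third constraint, and (3.4) follows.

*Step 4: the operator $A$.* Let $M_i$ be the sum of the supremum norms and Lipschitz constants of $B_i$ and $G_i$. Put $\zeta_i=(2^{1-p}\varepsilon_i)^{1/p}$. Choose $\lambda_i\in(0,1)$ successively, and put
$$\lambda_i'=\varepsilon_i^k\lambda_i,\qquad\lambda_i''=\lambda_i'/R_i.$$
We take $\lambda_i$ so small that $\lambda_i<\lambda_{i-1}''$ and
$$\lambda_iM_i\le2^{-i}\min\{1,\ \zeta_l\lambda_l'':l<i\}.$$
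Then
$$A=\sum_i(\lambda_iB_i+\lambda_i'G_i)$$
is bounded, Lipschitz and accretive, and it vanishes at the constant $2$. The cone $C$ is a sunny nonexpansive retract via $x\mapsto x^+$. By Lemma 2.4, $T$ is well defined and nonexpansive, and it fixes $2$.

Let $x\in C$ and $\lambda_i''\le\alpha\le\lambda_i$. By (3.4) and accretivity, the terms of $A$ with index less than $i$ pair nonnegatively with $J(x-z_i)$. The terms with index greater than $i$ have total norm at most $\alpha\zeta_i$, and
$$\zeta_i\|x-z_i\|^{p-1}\le\tfrac12\|x-z_i\|^p+\varepsilon_i.$$
Combining (3.2), (3.3) and Lemma 2.8(2) with $\rho=\lambda_i'/\alpha$, we get
$$\langle\alpha^{-1}Ax+z_i-u,\,J(x-z_i)\rangle\ge-\tfrac12\|x-z_i\|^p-E_i(\alpha),\tag{3.5}$$
where $E_i(\alpha)=3\varepsilon_i$ if $\alpha\le\lambda_i'$, and $E_i(\alpha)=3\mu\Gamma$ otherwise.

*Step 5: the iterates.* Conditions (a) and (b) imply the hypotheses of Lemma 2.3. So $\{x_n\}$ converges in norm, and $y_n=Tx_n$ is bounded. Below, $K$ denotes constants independent of $i$.

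Put $e_n=\|y_n-z_i\|^p$, and suppose that $\lambda_i''\le\alpha_n\le\lambda_i$. Apply (2.2) to $y_{n+1}=T(\alpha_nu+(1-\alpha_n)y_n)$ with $z=z_i$. By (3.5),
$$e_{n+1}\le(1-\alpha_n)e_n^{1/p}e_{n+1}^{1-1/p}+\alpha_n\bigl(\tfrac12e_{n+1}+E_i(\alpha_n)\bigr).$$
Young's inequality and $p>2$ give
$$e_{n+1}\le(1-\alpha_n)e_n+p\alpha_nE_i(\alpha_n).\tag{3.6}$$
By (b), $\log(\alpha_n/\alpha_{n+1})\le D\alpha_n$. Hence, for $0<\lambda'<\lambda<\alpha_1$,
$$\prod_{\lambda'<\alpha_n\le\lambda}(1-\alpha_n)\le3(\lambda'/\lambda)^{1/D}.\tag{3.7}$$

Let $i$ be so large that $k\ge D$ and $\lambda_i<\alpha_1$. First iterate (3.6) over the indices with $\lambda_i'<\alpha_n\le\lambda_i$. The product in (3.7) is at most $3\varepsilon_i$, so we reach $e_n\le K\mu\Gamma$. Then continue over the indices with $\lambda_i''<\alpha_n\le\lambda_i'$. The product is now at most $3\eta/\Gamma$, so we reach $e_{n_i}\le K\varepsilon_i$, where $n_i$ is the first index with $\alpha_n\le\lambda_i''$.

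Put $m_i=n_i+1$. Since $x_{m_i}-y_{n_i}=\alpha_{n_i}(u-y_{n_i})$ and $\alpha_{n_i}\le\varepsilon_i$, we conclude that
$$\|x_{m_i}-z_i\|^p\le K2^{-k}|S_i|.\tag{3.8}$$

The intervals $S_i$ of stage $k$ cover $(2^{-k},1)$ up to endpoints. By (3.8) and Chebyshev's inequality, outside a set of measure at most $(K+1)2^{-k}$ we have $x_{m_i}\ge k+1$ for some $i$ in stage $k$. The Borel–Cantelli lemma gives $\limsup_n x_n=+\infty$ almost everywhere.

If $i$ and $i+1$ lie in stage $k$, then $\|z_{i+1}-z_i\|\ge k|S_i|^{1/p}$. By (3.8), for large $k$ this stage contributes at least $(k/2)^p/4$ to $\sum_i\|x_{m_{i+1}}-x_{m_i}\|^p$. So this sum is infinite.

Finally, $y=Tx_t$ satisfies $y=T(tu+(1-t)y)$. For $t_i=\lambda_i'$, the derivation of (3.6) gives $\|y-z_i\|^p\le3p\varepsilon_i$. Hence (3.8) holds with $x_{t_i}$ in place of $x_{m_i}$, and the same conclusions follow. This completes the proof. □

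We call $f:E\to E$ a *pointwise $\kappa$-contraction* if $f(x)(\omega)=\varphi(\omega,x(\omega))$, where $\varphi$ is measurable in $\omega$ and $\kappa$-Lipschitz in its second variable, $\kappa<1$, and $\varphi(\cdot,0)\in E$. Constant mappings correspond to $\kappa=0$.

**Theorem 3.2** *Let $2<p<\infty$ and $E=L^p(\Omega)$. Let $\{F_n\}$ be a decreasing or increasing sequence of sunny nonexpansive retracts of $E$ with a common point $x^*$. Let $f$ be a pointwise $\kappa$-contraction, and let $z_n$ be the solution of $z_n=Q_{F_n}f(z_n)$. Then*
$$\|V_p(z_n)\|\le\frac{2^{p+1}p}{(p-2)(1-\kappa)^2}\,\|x^*-f(x^*)\|.\tag{3.9}$$
*Consequently, $\sup_n|z_n|\in E$, and $z_n$ converges almost everywhere and in norm to the point $z=Q_Ff(z)$. Here $F=\bigcap F_n$ in the decreasing case and $F=\overline{\bigcup F_n}$ in the increasing case. In particular, $Q_{F_n}u\to Q_Fu$ almost everywhere for every $u\in E$.*

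*Proof* Each $z_n$ exists and is unique by the contraction principle. By monotone convergence, it suffices to prove (3.9) for finitely many terms. Reversing their order if necessary, we assume that $F_1\supset\dots\supset F_N$.

Apply Lemma 2.6 at each $\omega$, with $t_i=z_i(\omega)$, $g(t)=t-\varphi(\omega,t)$ and $c=1-\kappa$. Fix $i<N$ and $\theta\in(0,1)$, and put $y_l=z_i+\theta h_{i,l}^\theta$. Then
$$y_N=(1-\theta)z_i+\theta z_N,\qquad y_l=\operatorname{med}\bigl((1-\theta)z_i+\theta z_l,\ z_l,\ y_{l+1}\bigr).$$
Since $z_l\in F_i$ for $l\ge i$, Lemma 2.5 and backward induction give $y_{i+1}\in F_i$. By Proposition 2.1,
$$\langle z_i-f(z_i),\,Jh_{i,i+1}^\theta\rangle\ge0.$$
We have $|h_{i,i+1}^\theta|\le V$, where $V=V_p(z_1,\dots,z_N)\in E$. So we may integrate in $\theta$, which gives $\langle z_i-f(z_i),\Psi_i\rangle\ge0$. Integrating (2.3) over $\Omega$ and applying Hölder's inequality, we obtain
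$$\|V\|\le\frac{2^pp}{(p-2)(1-\kappa)}\|z_N-f(z_N)\|.$$
Nonexpansiveness of $Q_{F_N}$ gives $(1-\kappa)\|z_N-x^*\|\le\|x^*-f(x^*)\|$. Hence
$$\|z_N-f(z_N)\|\le\frac{2}{1-\kappa}\|x^*-f(x^*)\|,$$
and (3.9) follows.

A real sequence of finite $p$-variation converges, and $|z_n|\le|z_1|+V_p(z_n)$. Thus $z_n$ converges almost everywhere and in norm to some $z\in F$. Passing to the limit in Proposition 2.1 gives
$$\langle z-f(z),J(y-z)\rangle\ge0\quad\forall y\in F.$$
Taking $f$ constant shows that $F$ is a sunny nonexpansive retract. For general $f$, the same inequality says that $z=Q_Ff(z)$. This completes the proof. □

**Remark 3.3** By translation, the function $u$ in Theorem 3.1 can be replaced by any element of $E$, with a translated $T$. We do not claim that $A$ or $I-T$ is inverse-strongly accretive. The theorem therefore concerns (1.2) for general nonexpansive mappings, and not the more special hypotheses of [5].

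**Remark 3.4** Theorem 3.2 is false for $p=2$. By Menshov's theorem [23], there is an orthogonal expansion in $L^2(0,1)$ that diverges almost everywhere. Its partial sums are the projections of one function onto increasing subspaces.

## 4 Applications

We first consider the Tikhonov regularization of (1.1).

**Theorem 4.1** *Let $2<p<\infty$, and let $C$ be the nonnegative cone of $L^p(0,1)$. There is a Lipschitz accretive mapping $A:C\to L^p(0,1)$ with $\mathrm{BVI}(C,A)\ne\emptyset$ and the following property. The solutions $y_t\in C$ of*
$$\langle Ay_t+t(y_t+1),J(v-y_t)\rangle\ge0\quad\forall v\in C$$
*converge in norm as $t\to0$, but $\limsup_iy_{t_i}=+\infty$ almost everywhere for some sequence $t_i\downarrow0$.*

*Proof* Take $A$, $T$ and $x_t$ from Theorem 3.1. The solution is unique by Lemma 2.4 applied to $A/t$. By (2.2), it is $y_t=Tx_t=(x_t+t)/(1-t)$. Now apply Lemma 2.3 and Theorem 3.1. □

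Next we add constraints one at a time to the common solution problem of [5]. Recall that $S:C\to C$ is a pseudocontraction if $I-S$ is accretive. Strict pseudocontractions in the Banach space sense of [5] and inverse-strongly accretive mappings are Lipschitz, so the next theorem covers them.

**Theorem 4.2** *Let $2<p<\infty$, and let $C$ be a sunny nonexpansive retract of $E=L^p(\Omega)$. For $l\ge1$, let $A_l:C\to E$ be Lipschitz and accretive, and let $S_l:C\to C$ be a Lipschitz pseudocontraction. Put*
$$F_n=\bigcap_{l\le n}\bigl(F(S_l)\cap\mathrm{BVI}(C,A_l)\bigr),$$
*and assume that $F=\bigcap_nF_n\ne\emptyset$. Let $f$ be a pointwise contraction. Then the points $z_n=Q_{F_n}f(z_n)$ satisfy (3.9) for every $x^*\in F$, and they converge almost everywhere to $z=Q_Ff(z)$.*

*Proof* Taking $y=S_lx$ in (1.1) shows that $F(S_l)=\mathrm{BVI}(C,I-S_l)$. By Lemma 2.4 and Proposition 2.2, each $F_n$ is a sunny nonexpansive retract of $E$. Theorem 3.2 applies. □

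Martingales have finite $r$-variation for every $r>2$ [14]. For nonlinear retractions, the exponent $p$ in (3.9) is the best possible.

**Theorem 4.3** *For every $2<p<\infty$, there is a decreasing sequence of sunny nonexpansive retracts $F_n$ of $L^p(0,1)$ with a common point such that $V_r(Q_{F_n}(-1))=\infty$ on $(0,1/2)$ for all $1\le r<p$.*

*Proof* Choose $s_l\in(0,1)$ with $\sum s_l^p\le1$ and $\sum s_l^r=\infty$ for all $r<p$. Put $V=(0,1/4)$ and $W=(1/4,1/2)$, and choose disjoint intervals $Y_l\subset(1/2,1)$ of length $s_l^p/2$. Let $g_l$ be the indicator of $Y_1\cup\dots\cup Y_l$, with $g_0=0$. Set
$$z_{2l-1}=s_l(\mathbf 1_V-\mathbf 1_W)+g_{l-1},\qquad z_{2l}=g_l.$$
In the notation of the proof of Theorem 3.1, let $F_n$ be defined by the constraints
$$x[V]+x[W]\ge0,\qquad x\ge z_n\text{ on }(1/2,1),\qquad x[V]+s_lx[Y_l]\ge s_l\quad(2l-1\le n).$$
These sets decrease, they contain the constant $1$, and $z_n\in F_n$. By Lemma 2.7(1), each constraint describes the zero set of a Lipschitz accretive mapping on $E$. Lemma 2.4 with $C=E$ and Proposition 2.2 show that $F_n$ is a sunny nonexpansive retract.

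For even $n$, give the first constraint the weight $1/4$. For $n=2l-1$, give it the weight $(1-s_l)/4$, and give the constraint involving $Y_l$ the weight $s_l/2$. In both cases these constraints are equalities at $z_n$, and $z_n+1-\sum\gamma\hat\nu$ is nonnegative and vanishes on $(0,1/2)$. Hence
$$\langle z_n+1,J(y-z_n)\rangle\ge0\quad\forall y\in F_n,$$
so $z_n=Q_{F_n}(-1)$. On $(0,1/2)$ we have $V_r(z_n)^r\ge\sum s_l^r=\infty$. □
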